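# Quasi-Polynomial Planning with Exogenous Inputs via Excursion Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

In a general Markov decision process, planning from a simulator at a cost independent of the state space takes time exponential in the horizon $T$. In many applications, however, the controller only moves among $k$ regimes, and the rest of the state is an input that it cannot influence. We ask whether this structure removes the exponential dependence when the input is an arbitrary process. We show that it does. For every fixed $k$, our Excursion Pricing algorithm implements an $\varepsilon$-optimal policy at cost $\exp(C_k\log^{3k-1}(3T/\varepsilon))$. It needs no function class, no mixing or smoothness condition, and no limit on the number of switches. We also show that a polynomial bound is impossible: with four regimes, estimating the optimal value requires $\varepsilon^{-\Omega(\log\log T)}$ queries. When $k$ may grow polynomially with $T$, the complexity is exponential again.

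## 1 Introduction

A power plant is switched among a few operating modes as prices and weather evolve. A server changes configuration as requests arrive. In such problems the controlled state is small, while the uncontrolled input can be high-dimensional and can depend on its entire past. The model is called optimal switching in stochastic control [3], and an MDP with exogenous inputs in reinforcement learning [6, 13]. Sparse sampling [9] solves it from a simulator with no dependence on the input space, at a cost exponential in the horizon. Chen and Goldberg [5] avoided this cost for a single stopping decision at fixed accuracy. We study whether it can be avoided when the controller may switch at every step.

Our algorithm reduces the number of regimes one at a time. Given a reference policy, every other policy splits into *excursions* away from the reference path. An excursion avoids the reference regime, so finding the best one is a planning problem with one regime fewer. Excursions compete only for time. We put prices on time steps and show that logarithmically many price updates give a nearly optimal packing of excursions. As a result, simulations are nested to polylogarithmic depth rather than to depth $T$.

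This gives a quasi-polynomial planner for every fixed $k$. We complement it with a superpolynomial lower bound for $k=4$. Thus, for every fixed $k\ge4$, the problem has a quasi-polynomial approximation scheme and has no fully polynomial one. The exponents in the two bounds do not match. Table 1 compares the results with earlier guarantees.

## 2 Problem Definitions

**Optimal Switching.** The input $X_1,\dots,X_T$ is a Markov chain on an arbitrary measurable space. A state contains its time index and may contain the whole history. The controller starts in a regime $I_0\in[k]$. At time $t$ it observes $X_t$, chooses $I_t\in[k]$, and earns $r_t(I_{t-1},I_t)$, where $r_t(i,j)=r(X_t,i,j)$. Its choices do not affect the input. The optimal values satisfy
$$V_t(i)=\max_j\{r_t(i,j)+\mathbb E_tV_{t+1}(j)\},\qquad V_{T+1}=0 .$$
The regret of a possibly randomized policy $I$ is $\mathrm{Reg}(I)=\mathbb E[V_1(I_0)-\sum_tr_t(I_{t-1},I_t)]$.

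**Simulation-Based Planning.** A *planner* is a randomized online algorithm that can be launched at any state and regime. It reads the subsequent inputs and outputs a regime at each step. It is *$\varepsilon$-optimal* if its regret from every launch point is at most $\varepsilon$. When analyzing a launch, we renumber time to start at 1. An *$\varepsilon$-estimator* returns the optimal value at a given state and regime within $\varepsilon$, with probability at least $2/3$.

**Problems with Exit.** Our recursion uses a larger class. A problem with $m$ regimes *and exit* has an additional absorbing regime $0$. Moving there from $i\in[m]$ pays $r_t(i,0)$, and all later rewards are zero. The case $m=1$ is optimal stopping.

**Notations.** We write $[k]=\{1,\dots,k\}$ and $a^+=\max(a,0)$. The operator $\mathbb E_t$ conditions on the input up to time $t$. For a target accuracy $\varepsilon\in(0,1]$, let $\Lambda=\log(3T/\varepsilon)$. In our upper bounds, constants in $O(\cdot)$ may depend on $k$.

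| Method | Problem | Cost |
|---|---|---|
| Sparse sampling [9] | General MDP, $k$ actions | $(kT/\varepsilon)^{O(T)}$ |
| MUSE [14] | Stopping, with a margin condition | $2^{O(T^2)}\varepsilon^{-2}$ |
| Chen–Goldberg [5] | Stopping | $e^{O(\varepsilon^{-2})}T^{O(1/\varepsilon)}$ |
| **Theorem 6.1** | Switching, any fixed $k$ | $\exp(O(\Lambda^{3k-1}))$ |
| **Theorem 6.3** | Switching, $k=4$ | at least $\varepsilon^{-\Omega(\log\log T)}$ |

Table 1: **Guarantees that do not depend on the state space.**

## 3 Related Work

Kearns, Mansour and Ng [9] introduced planning at a cost independent of the state space, and proved that exponential dependence on the horizon is unavoidable for general MDPs. Later methods are polynomial in $1/\varepsilon$ for a fixed discount factor, with entropy regularization [8] or without it [1]. Their guarantees are not polynomial in the effective horizon.

The closest work is that of Chen and Goldberg [5]. They expand the value of a stopping problem in a series whose first $n$ terms need $n$ levels of nested simulation and leave error at most $1/(n+1)$. Zhou et al. [14] reach the Monte Carlo rate for stopping under a margin condition, with constants exponential in the horizon. Switching can be written as iterated stopping [3], but that representation adds a level of nesting for every switch. Regression methods [3] depend on an approximation error, and hindsight learning [13] depends on a hindsight bias. We know of no earlier guarantee that is subexponential in $T$ for arbitrary inputs and every fixed $k$.

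Several of our tools are classical. The price update is a multiplicative-weights method for fractional packing [7, 10]. The base case uses the local quadratic convergence of entropy-regularized policy iteration [4]. The lower bounds use secret sharing [12], the claim-reduction step of sum-check protocols [11], and a composition argument similar in spirit to sabotage complexity [2]. We prove the versions that we need.

## 4 Assumptions

**Assumption 4.1 (Simulator Access).** States are given as opaque handles. A *query* at a previously obtained state returns either its reward matrix or an independent sample of the next state.

Upper bounds count queries and elementary real operations, including $\exp$, $\log$ and random draws. Lower bounds count only queries, in the worst case.

**Assumption 4.2 (Boundedness).** All rewards satisfy $|r_t(i,j)|\le1$.

The accuracy $\varepsilon$ refers to the total reward and is not divided by $T$.

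## 5 Algorithm

We build planners for problems with $m$ regimes and exit, by induction on $m$. The propositions of this section are proved in Appendix C.

### 5.1 Annotated Inputs and Nested Estimates

To *annotate* the input, we run an online algorithm along it and append the record of the run to the state. The annotated process is again a Markov input that can be simulated, and $\mathbb E_t$ then conditions on the annotation as well. An annotation does not affect the future of the underlying input. It therefore changes neither conditional expectations of that future nor the optimal values of problems defined on it.

To *estimate* a conditional expectation, we average independent rollouts from the current state. Until Appendix B.1, we analyze an idealized algorithm in which each average is projected onto the interval of allowed error around its mean. Estimates are then always within tolerance.

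All reward bounds and inverse tolerances below are $e^{O(\Lambda)}$, because each of the $k$ levels of the induction increases them only polynomially. Fix a sufficiently large $B=e^{O(\Lambda)}$. An online algorithm has *depth* $d$ if it uses at most $B^d$ operations per step of its input. Depths add, up to a constant, when one algorithm runs on the annotation made by another. An estimate adds $O(1)$ to the depth. Let $D_m\ge1$ bound the depth of our planners for $m$ regimes and exit.

**Proposition 5.1.** *Problems with one regime and exit can be solved with $D_1=O(\Lambda^2)$.*

### 5.2 Excursion Pricing

Let $m\ge2$. Suppose the input is annotated with a *reference path* $J_0,\dots,J_T\in[m]$, which starts at $J_0=I_0$ and never exits.

An *excursion from time $t$* starts at $I_{t-1}=J_{t-1}$ and is controlled until
$$\rho=\min\{s\ge t:I_s=J_s\}\wedge T .$$
It *occupies* the times $t,\dots,\rho$. In particular, an excursion that exits occupies all remaining times. Its *gain* is
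$$\sum_{s=t}^{\rho}\big[r_s(I_{s-1},I_s)-r_s(J_{s-1},J_s)\big].$$
Given annotated prices $y_s\ge0$, its *profit* is its gain minus $\sum_{s=t}^\rho y_s$. Excursions that occupy disjoint times can be spliced into $J$, and their gains add.

Put $w_s=r_s(J_{s-1},J_s)+y_s$ and $H_s=\mathbb E_s\sum_{u>s}w_u$. The expected profit equals
$$\mathbb E_t\Big[\sum_{s=t}^{\rho}r_s(I_{s-1},I_s)+H_\rho\Big]-w_t-H_t .$$
Since $H_T=0$, maximizing it is a problem with $m-1$ regimes and exit. The regimes at time $s$ are the elements of $[m]\setminus\{J_s\}$, numbered in increasing order. The exit payoff from $i$ is
$$\max\{r_s(i,0),\ r_s(i,J_s)+H_s\},$$
and the first step uses the rewards of $i=J_{t-1}$. If the outer problem has no exit, we omit $r_s(i,0)$ from the maximum.

Estimating $H_s$ within $\xi/4$ and solving this problem within $\xi/2$ gives a *$\xi$-optimal excursion planner* of depth $D_{m-1}+O(1)$.

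> **Algorithm 1: Excursion Pricing**
>
> **Input:** A problem rescaled so that $|r|\le1/(2T)$, a reference $J$, and a tolerance $\delta\in(0,1]$.
>
> 1. Set $\alpha=1/3000$, $\xi=\delta/(4T+2/\alpha)$, $N=\lceil\alpha^{-3}\log\frac{T}{\alpha\xi^2}\rceil$, $L=\lfloor\alpha(1+4\alpha)N\rfloor$ and $y^1_t=\xi/T$.
> 2. For rounds $n=1,\dots,N$, add an annotation that does the following at each time $t$.
>    - Estimate within $\xi$ the expected profit, at prices $y^n$, of a $\xi$-optimal excursion planner from $t$. Call $t$ *open* if the estimate is at least $\xi$.
>    - If $t$ is open and no earlier excursion of round $n$ occupies it, launch that planner with fresh randomness.
>    - Let $c^n_t$ indicate that an excursion of round $n$ occupies $t$. Set $y^{n+1}_t=(1-\alpha^2)(1+\alpha c^n_t)\,y^n_t$.
> 3. Keep $L$ tracks. Assign each newly launched excursion, from any round, to a track whose previous excursions ended before the current time. Discard it if there is none.
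> 4. Choose a track uniformly at the outset. **Return** the policy that follows the excursions on this track and follows $J$ at all other times.

**Proposition 5.2.** *Algorithm 1 has depth $O(\Lambda D_{m-1})$ and returns a policy $I$ with*
$$\mathrm{Reg}(I)\le\mathrm{Reg}(J)/500+\delta .$$

In a problem without exit, the output can serve as the next reference. Starting from a constant path, $O(\Lambda)$ repetitions reach any accuracy $e^{-O(\Lambda)}$. Hence
$$\text{problems with }m\text{ regimes and no exit can be solved in depth }O(\Lambda^2D_{m-1}).\tag{1}$$

### 5.3 Handling Exits

When exits are allowed, every path that never exits may have large regret. We therefore use a coarse solution to subsidize moves between regimes, and we truncate the problem once the reference has accumulated too much regret. The subsidies ensure that the optimal policy has probably exited by then.

> **Algorithm 2: Error Halving**
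>
> **Input:** A $\Delta$-optimal planner $\pi$ for a problem with $m\ge2$ regimes and exit.
>
> 1. At each time $t$ and regime $i$, estimate the value of launching $\pi$ within $\Delta/2$, and subtract $\Delta/2$. Let $W_t(i)$ be the larger of this number and $r_t(i,0)$. The *fallback* launches $\pi$ or exits, according to which is larger.
> 2. For $i,j\in[m]$, set $M_t(j)=\max_{i'\in[m]}[r_t(i',j)-W_t(i')]$ and
> $$r'_t(i,j)=\max\{r_t(i,j),\ W_t(i)+M_t(j)-2\Delta\}.$$
> Use (1) to obtain a path $J$ with regret at most $\Delta$ for the rewards $r'$ without exit.
> 3. Let $S_{T+1}=0$ and $S_t=\max\{W_t(J_{t-1}),\ r'_t(J_{t-1},J_t)+\mathbb E_tS_{t+1}\}$. Use Proposition 5.1 to compute $\hat a_t\ge0$ within $\Delta/T$ of
> $$a_t=S_t-r'_t(J_{t-1},J_t)-\mathbb E_tS_{t+1}\ge0 .$$
> Let $\sigma$ be the first $t$ with $\sum_{s\le t}\hat a_s>64\Delta$, or $T+1$ if there is none.
> 4. Define the *truncated problem*. Before $\sigma$, it has rewards $r'$ and the original exit payoffs. At $\sigma$, every move from $i\in[m]$ pays $W_\sigma(i)$. Later rewards are zero. Apply Algorithm 1 to it, with reference $J$ and tolerance $\Delta/10$ before rescaling, to obtain $I$.
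> 5. **Return** the planner that follows $I$ until time $\sigma$, or until $I$ proposes a move with $r'>r$. At that time it uses the fallback, unless it has already exited.

**Proposition 5.3.** *Algorithm 2 returns a $\Delta/2$-optimal planner. Its depth exceeds that of $\pi$ by $O(\Lambda^2D_{m-1})$.*

**Runtime Complexity.** Every planner is $e^{O(\Lambda)}$-optimal, so $O(\Lambda)$ halvings suffice. This gives $D_m=O(\Lambda^3D_{m-1})$, and therefore
$$D_m=O(\Lambda^{3m-1}).\tag{2}$$

## 6 Main Results

### 6.1 Quasi-Polynomial Upper Bound

**Theorem 6.1 (Planning Guarantee).** *For every $k\ge2$ there is a constant $C_k$ with the following property. Under Assumptions 4.1 and 4.2, for every $T$ and $\varepsilon\in(0,1]$, there is an $\varepsilon$-optimal planner that uses at most*
$$\exp\big(C_k\log^{3k-1}(3T/\varepsilon)\big)$$
*queries and operations per episode. The same bound holds for an $\varepsilon$-estimator.*

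The theorem extends to general controlled dynamics on a finite set. Consider a controlled state $s_t\in[S]$, an action $a_t\in[A]$, a reward $R(X_t,s_t,a_t)\in[0,1]$, and dynamics $s_{t+1}=f(X_{t+1},s_t,a_t)$. We assume that $R$ and $f$ can be evaluated. Random transitions are covered by placing their noise in the input.

**Corollary 6.2 (MDPs with Exogenous Inputs).** *For fixed $S$ and $A$, the conclusion of Theorem 6.1 holds for this model with $k=SA$.*

### 6.2 Superpolynomial Lower Bound

**Theorem 6.3 (Four Regimes).** *There are absolute constants $c,T_0>0$ such that, for $T\ge T_0$ and $e^{-\sqrt T}\le\varepsilon\le1/40$, every $\varepsilon$-estimator for four regimes needs at least $\varepsilon^{-c\log\log T}$ queries on some instance.*

At $\varepsilon=1/T$ the bound is $T^{c\log\log T}$, so no estimator is polynomial in $T$ and $1/\varepsilon$. The same is true of planners, since averaging $O(T^2/\varepsilon^2)$ episodes of an $\varepsilon/2$-optimal planner gives an $\varepsilon$-estimator.

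### 6.3 Dependence on the Number of Regimes

Exogeneity alone does not give a quasi-polynomial bound.

**Theorem 6.4 (Many Regimes).** *Let $q$ be prime, $k=q^2$ and $T=2q+1$. Every $1/20$-estimator needs at least $2^q/3$ queries on some instance.*

The proofs of these results are in Appendix B.

## 7 Conclusion

A fixed number of controlled regimes reduces the cost of planning from exponential to quasi-polynomial, whatever the input process. Four regimes already prevent a further reduction to polynomial cost. Our constants are far too large for direct use, and our lower bound does not cover $k\le3$. The exact exponent for $k\ge4$ remains to be determined.

## A Technical Lemmas

Let $Z_1,\dots,Z_{T+1}\in[0,1]$ be adapted payoffs, and put $\ell=\log(T+2)$. For $\eta>0$ define
$$F^\eta_{T+1}=Z_{T+1},\qquad C^\eta_t=\mathbb E_tF^\eta_{t+1},\qquad F^\eta_t=\eta\log\big(e^{Z_t/\eta}+e^{C^\eta_t/\eta}\big).$$
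A *rule* is an adapted sequence $p_s\in(0,1)$. Started at $t$, it stops at the first time $\tau\ge t$ at which an independent coin of bias $p_\tau$ lands heads, or at $T+1$ if none does. With $h$ the binary entropy, let
$$F^{\eta,p}_t=\mathbb E_t\Big[Z_\tau+\eta\sum_{s=t}^{\tau\wedge T}h(p_s)\Big].$$

**Lemma A.1.** *(a) We have $0\le F^{\eta,p}_t-\mathbb E_tZ_\tau\le\eta\ell$. For $0<\eta'\le\eta$, we have $0\le F^\eta_t-F^{\eta'}_t\le(\eta-\eta')\ell$.*

*(b) Suppose $|\hat C_s-C^\eta_s|\le\eta/2$ and $p_s=1/(1+e^{(\hat C_s-Z_s)/\eta})$ for all $s$. Then $0\le F^\eta_t-F^{\eta,p}_t\le\eta/4$.*

*Proof.* Let $p^*_s=1/(1+e^{(C^\eta_s-Z_s)/\eta})$, and let $\mathrm{kl}$ denote binary relative entropy. Direct substitution gives
$$F^\eta_s=p_sZ_s+(1-p_s)C^\eta_s+\eta h(p_s)+\eta\,\mathrm{kl}(p_s,p^*_s).$$
Iterating this identity,
$$F^\eta_t-F^{\eta,p}_t=\eta\,\mathbb E_t\sum_{s=t}^{\tau\wedge T}\mathrm{kl}(p_s,p^*_s).\tag{3}$$
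In particular, $F^\eta_t=\max_pF^{\eta,p}_t$. Condition on the whole annotated input. By the chain rule, the expectation of $\sum_{s=t}^{\tau\wedge T}h(p_s)$ over the coins is the entropy of $\tau$, which lies in $[0,\ell]$. This proves (a).

For (b), let $u$ be the log-odds of $p^*_s$ minus those of $p_s$. Then $|u|\le1/2$, and
$$\mathrm{kl}(p_s,p^*_s)=\log(1-p_s+p_se^u)-p_su\le p_s(e^u-1-u)\le p_s/4 .$$
Since $\mathbb E_t\sum_{s=t}^{\tau\wedge T}p_s=\mathbb P_t(\tau\le T)\le1$, the claim follows from (3). ∎

For the lower bounds, consider a random state whose law depends on a *secret* $b$. An *emulator* answers queries at this state and its descendants with the correct joint law. It starts without knowing $b$ and may *request* it once. The state is *$\kappa$-hiding* if some emulator satisfies
$$\mathbb P(\text{request})\le\kappa\,\mathbb E Q$$
against every randomized strategy that makes boundedly many queries. Here $Q$ counts the queries up to and including the one that causes the request, or all queries if there is no request.

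**Lemma A.2.** *Suppose a state is $\kappa$-hiding, and its optimal value in some regime is a function of its secret. If two secrets give values more than $2\varepsilon$ apart, every $\varepsilon$-estimator needs at least $1/(3\kappa)$ queries.*

*Proof.* Run the estimator against the emulator under both secrets, with the same random choices. The outputs agree unless a request occurs. Correctness forces their laws to be at total variation distance at least $1/3$. Hence $1/3\le\kappa\,\mathbb EQ$. ∎

## B Proofs of Main Theorems

### B.1 Proof of Theorem 6.1

By (1) and (2), there is an idealized $\varepsilon/2$-optimal planner of depth $O(\Lambda^2D_{k-1})=O(\Lambda^{3k-2})$.

It remains to remove the projections. Every estimate averages independent variables whose range, divided by the tolerance, is $e^{O(\Lambda)}$. Let $u=e^{c\Lambda}$. By Hoeffding's inequality, $ue^{O(\Lambda)}$ rollouts make each projection active with probability at most $2e^{-u}$.

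An episode then uses at most $\exp(O((1+c)\Lambda^{3k-1}))$ operations, including all nested estimates. The implied constant does not depend on $c$. If $c$ is large enough in terms of $k$, a union bound shows that some projection is active with probability at most $\varepsilon/(4T)$.

Couple the actual and idealized planners by their random choices. They agree unless a projection is active. Total rewards lie in $[-T,T]$, so the actual planner is $\varepsilon$-optimal. For the estimator, average $O(T^2/\varepsilon^2)$ episodes of an $\varepsilon/2$-optimal planner. ∎

### B.2 Proof of Corollary 6.2

Use the pairs $(s,a)$ as regimes. A move from $(s,a)$ to $(s',a')$ at time $t$ is *legal* if $s'=f(X_t,s,a)$. At the first step, it is legal if $s'$ is the given initial state. Legal moves pay $R(X_t,s',a')$, and other moves pay $-T$.

From its first illegal move onward, any path earns a negative total. Replacing that part by arbitrary legal play therefore increases its reward. So the two problems have the same value, and a switching planner yields a legal planner with no larger regret. Divide the rewards by $T$ and apply Theorem 6.1 with accuracy $\varepsilon/T$. ∎

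### B.3 Proof of Theorem 6.3

**Construction.** Fix $n\ge1$, and put $N=4^n$ and $\Gamma_j=8^{-j}/2$. The regimes are $\mathsf A,\mathsf B,\mathsf C,\mathsf D$. We define *level-$j$ states*, each holding a secret $b\in\{0,1\}$.

A level-0 state is the last step of the process. Every move from $\mathsf A$ pays $\Gamma_0b$, and every other move pays 0.

A level-$(j+1)$ state also holds a uniform $\theta\in\{2,\dots,N+1\}$. It is step 0 of a block with steps $0,\dots,N+2$. Each step $t\ge1$ carries a fresh fair bit $z_t$. Step $\theta-1$ carries one more fresh fair bit $s$. The block is followed by a new level-$j$ state, called a *child*, whose secret is
$$b'=s\oplus bz_\theta .$$
The permitted moves in the block are as follows.

- At step 0: $\mathsf B\to\mathsf B$ and $\mathsf A\to\mathsf C$. The latter pays $-\Gamma_j/4$.
- At steps $t\ge1$: $\mathsf A\to\mathsf A$ and $\mathsf B\to\mathsf B$. Also $\mathsf D\to\mathsf A$ if $z_t=1$, and $\mathsf D\to\mathsf B$ if $z_t=0$.
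- At steps $1,\dots,N$: $\mathsf C\to\mathsf C$. At steps $1,\dots,N+1$: $\mathsf C\to\mathsf D$.

Permitted moves pay 0 unless stated otherwise, and all other moves pay $-1$. Permitted play can always be continued and earns at least $-\sum_j\Gamma_j/4\ge-1/7$. A continuation that uses any other move earns at most $-1/2$. Optimal play from $\mathsf A$ or $\mathsf B$ therefore uses only permitted moves.

**Values.** We claim that a level-$j$ state has value $\Gamma_jb$ in regime $\mathsf A$ and value 0 in regime $\mathsf B$. This is clear for $\mathsf B$, and for $j=0$.

At level $j+1$, a controller in $\mathsf A$ moves to $\mathsf C$. It enters $\mathsf D$ at some step $\nu-1$, before $z_\nu$ is drawn, and reaches the child with value $\Gamma_jb'z_\nu$. For $t\ne\theta$, the bit $z_t$ is independent of the pair $(\mathbf 1\{\nu=t\},b')$. Given the state at step $\theta-1$, the mean of $b'(z_\theta-\frac12)$ is $b(-1)^s/4$. Since $\mathbb Eb'=1/2$,
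$$\mathbb E[b'z_\nu]=\tfrac14+\tfrac b4\,\mathbb E\big[(-1)^s\mathbf 1\{\nu=\theta\}\big]\le\tfrac14+\tfrac b8 .$$
Equality holds if we take $\nu=\theta$ when $s=0$, and $\nu=N+2$ otherwise. After the payment at step 0, the value is $\Gamma_jb/8=\Gamma_{j+1}b$.

**Hiding.** A level-0 state is 1-hiding. Suppose that level-$j$ states are $\kappa$-hiding. We show that level-$(j+1)$ states are $(3\kappa/n)$-hiding.

The emulator draws $\theta$, and creates handles and bits $z_t$ as needed. This suffices for all queries inside the block, whose rewards depend only on the step and on $z_t$. It runs an independent level-$j$ emulator for each child.

Group the children by their ancestor at step $\theta-1$. When a child requests its secret, the emulator proceeds as follows.

- If this is the first request in the group, it answers with a fresh fair bit.
- If the child has the same $z_\theta$ as the first requester in its group, it repeats that answer.
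- Otherwise it requests $b$, unless it already has it, and returns the first answer plus $b$ modulo 2.

These answers have the correct law, because each group has its own independent uniform $s$.

Stop the interaction when $b$ is requested, and let $M$ be the number of requests made by children. For any one child, the rest of the system is a randomized strategy. Summing the hiding property over the children gives $\mathbb EM\le\kappa\,\mathbb EQ$.

Now fix the random choices of the strategy and of the child emulators, as well as all bits $z_t$. Until it is stopped, the interaction depends only on the sequence of answers given to children. In particular, the event $\{M\ge1\}$ is now determined.

For each of the $2^{n-1}$ possible strings of first answers, the first $n$ requesting children have at most $n-1$ distinct pairwise last common ancestors. A request for $b$ requires two requesters whose last common ancestor is at step $\theta-1$. So at most $n2^n$ values of $\theta$ allow a request with $M\le n$. Since $\theta$ is uniform and independent of the fixed choices,
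$$\mathbb P(\text{request})\le\frac{n2^n}{4^n}\,\mathbb P(M\ge1)+\mathbb P(M>n)\le\frac3n\,\mathbb EM\le\frac{3\kappa}n\,\mathbb EQ .$$
The second inequality uses $n^2\le2^{n+1}$.

**Parameters.** Take $n=\lfloor\frac14\log_2T\rfloor$ and $K=\lfloor\log_8\frac1{5\varepsilon}\rfloor\ge1$. Then $N\le\sqrt T$ and $K\le\sqrt T/2$. For large $T$, a level-$K$ state has horizon $K(N+3)+1\le T$, and we pad with steps of zero reward.

Its two possible values differ by $\Gamma_K\ge5\varepsilon/2$, and it is $(3/n)^K$-hiding. By Lemma A.2, an estimator needs at least $(n/3)^K/3\ge(n/9)^K$ queries. This is at least $\varepsilon^{-c\log\log T}$ for suitable $c$ and $T_0$. ∎

### B.4 Proof of Theorem 6.4

Secrets now lie in $\mathbb F_q$, and regimes in $\mathbb F_q^2$. At a level-0 state with secret $b$, every move from $(c,u)$ pays $\frac12\mathbf 1\{c=b\}$.

A level-$(j+1)$ state holds $b$ and a uniform $s\in\mathbb F_q$. It permits the moves $(c,0)\to(c,u)$ for all $u$. The next step carries a uniform $z\in\mathbb F_q$ and permits $(c,u)\to(u+cz,0)$. It is followed by a level-$j$ child with secret $s+bz$. Permitted moves pay 0. Other moves pay $-1$ and are never optimal.

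If $c=b$, choosing $u=s$ at every level earns $1/2$. If $c\ne b$, then for every $u$, the equation $u+cz=s+bz$ has exactly one solution $z$. By induction, the value of $(c,0)$ at level $j$ is then $\frac12-\frac12(1-1/q)^j$. At level $q$, the two values differ by at least $1/8$, which exceeds $2/20$.

An emulator can answer the first request from a child with a uniform element, and request $b$ at the second. With $M$ as in B.3, $\mathbb P(\text{request})\le\mathbb EM/2$. Thus level-$q$ states are $2^{-q}$-hiding, and Lemma A.2 completes the proof. ∎

## C Missing Proofs

### C.1 Proof of Proposition 5.1

Let $Z_t$ be the total reward from exiting at time $t$, and let $Z_{T+1}$ be the reward from never exiting. Annotate the input with these totals and rescale them affinely to $[0,1]$. Let $\delta$ be the rescaled target accuracy.

We maintain an annotation $\hat C$ with $|\hat C_t-C^\eta_t|\le\eta/2$ for decreasing $\eta$. Initially, take $\eta=2$ and $\hat C_t=\eta\log(T+1-t)$. This is exact when $Z\equiv0$. Payoffs in $[0,1]$ change $C^\eta_t$ by at most 1, so the invariant holds.

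Given $\hat C$, form the rule $p$ of Lemma A.1(b). Let $\hat C'_t$ estimate $\mathbb E_tF^{\eta,p}_{t+1}$ within $\eta/16$, and put $\eta'=(1-\frac1{16\ell})\eta$. Lemma A.1 gives
$$|\hat C'_t-C^{\eta'}_t|\le\frac\eta{16}+\frac\eta4+\frac\eta{16}\le\frac{\eta'}2 .$$
Each such update adds $O(1)$ to the depth. After $O(\Lambda^2)$ updates, $\eta\le\delta/(\ell+1)$. The rule $p$ then earns at least $F^\eta_1-\eta/4-\eta\ell\ge F^\eta_1-\delta$. Finally, $F^\eta_1$ is at least the optimal value, because the soft maximum dominates the maximum. ∎

### C.2 Proof of Proposition 5.2

There are $N=O(\Lambda)$ rounds, each of depth $D_{m-1}+O(1)$. Prices are at most $(1+\alpha)^N=e^{O(\Lambda)}$. This proves the depth bound.

Let $G^n$ be the expected total gain of the excursions launched in round $n$. Put $Y^n=\mathbb E\sum_ty^n_t$, and let $\lambda_t=\sum_nc^n_t$ be the load at time $t$. By the rescaling, the absolute gains in any one round sum to at most 1.

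**Gains pay for prices.** An excursion launched at an open time has nonnegative conditional expected profit. Thus $G^n\ge\mathbb E\sum_ty^n_tc^n_t$, and the price update gives
$$Y^{n+1}\le(1-\alpha^2)Y^n+\alpha G^n .$$
Since $Y^1=\xi$ and $G^n\le1$, induction gives $Y^n\le1/\alpha$ for all $n$. Summing over the rounds gives
$$\sum_{n=1}^NG^n\ge\alpha\sum_{n=1}^NY^n-\xi/\alpha .\tag{4}$$

**Loads are small.** By Markov's inequality, $\sum_ty^{N+1}_t\le1/(\alpha\xi)$ with probability at least $1-\xi$. We also have
$$y^{N+1}_t=\frac\xi T(1-\alpha^2)^N(1+\alpha)^{\lambda_t}.$$
On that event, every $t$ therefore satisfies
$$\frac{\alpha\lambda_t}{1+\alpha}\le\lambda_t\log(1+\alpha)\le N(\alpha^2+\alpha^3)+\log\frac T{\alpha\xi^2}\le N\alpha^2(1+2\alpha).$$
Since $(1+\alpha)(1+2\alpha)\le1+4\alpha$ and loads are integers,
$$\mathbb P\big(\max_t\lambda_t>L\big)\le\xi .\tag{5}$$

**Prices bound the optimum.** Let $I^*$ be an optimal Markov policy. Its path splits into excursions whose occupied times partition $[T]$. They start at the times $t$ where $e_t=\mathbf 1\{I^*_{t-1}=J_{t-1}\}$ equals 1. Let $g_t\le1$ be the conditional expected gain of the excursion that follows this Markov policy from time $t$. Then
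$$\mathrm{Reg}(J)=\mathbb E\sum_te_tg_t .$$

If $t$ is not open in round $n$, every excursion from $t$ has conditional expected profit at most $3\xi$. Prices are nonnegative, so the excursion of $I^*$ then has conditional expected price at least $g_t^+-3\xi$.

An open time is always occupied, either by an earlier excursion or by a new one. Hence $t$ fails to be open in at least $N-\lambda_t$ rounds, and these rounds are known at time $t$. Summing the prices of the excursions of $I^*$ and using (5),
$$\sum_{n=1}^NY^n\ge\mathbb E\sum_te_t(N-\lambda_t)g_t^+-3NT\xi\ge(N-L)\,\mathrm{Reg}(J)-4NT\xi .\tag{6}$$

**Rounding.** If all loads are at most $L$, no excursion is discarded. Otherwise, the discarded excursions have total absolute gain at most $N$. By (4)–(6), the expected gain of a uniformly chosen track is at least
$$\frac1L\Big(\sum_nG^n-N\xi\Big)\ge\frac{\alpha(N-L)}L\,\mathrm{Reg}(J)-\frac{4\alpha NT+1/\alpha+N}L\,\xi .$$
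We have $\alpha N\le L\le\alpha(1+4\alpha)N\le2\alpha N$ and $N\ge1/\alpha$. The first coefficient is thus at least $\frac{1-2\alpha}{1+4\alpha}\ge1-6\alpha=1-\frac1{500}$. The last term is at most $(4T+2/\alpha)\xi=\delta$. Since $\mathrm{Reg}(I)$ equals $\mathrm{Reg}(J)$ minus this expected gain, the result follows. ∎

### C.3 Proof of Proposition 5.3

Step 1 adds $O(1)$ to the depth of $\pi$. Steps 2, 3 and 4 add $O(\Lambda^2D_{m-1})$, $O(\Lambda^2)$ and $O(\Lambda D_{m-1})$, respectively. This proves the depth bound.

Fix a launch point, and let $v$ be its optimal value. By construction,
$$V_t(i)-2\Delta\le W_t(i)\le V_t(i),$$
and the fallback earns at least $W_t(i)$ in conditional expectation. Set $W_{T+1}=0$.

**The subsidies preserve values.** For every $i'\in[m]$,
$$r_t(i',j)+\mathbb E_tV_{t+1}(j)\le V_t(i')\le W_t(i')+2\Delta .$$
Hence every move with $r'_t(i,j)>r_t(i,j)$ satisfies
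$$r'_t(i,j)+\mathbb E_tV_{t+1}(j)\le W_t(i).\tag{7}$$
It follows that the gaps
$$d_t(i,j)=V_t(i)-r'_t(i,j)-\mathbb E_tV_{t+1}(j)$$
are nonnegative. They vanish along an optimal policy $I^*$ of the original problem.

The definition of $r'$ also gives $r'_t(i,j)\ge W_t(i)+M_t(j)-2\Delta$ and $r'_t(i',j)\le W_t(i')+M_t(j)$. Therefore
$$d_t(i,j)\le d_t(i',j)+4\Delta\qquad\text{for all }i,i',j\in[m].\tag{8}$$

**The reference loses little before the optimal exit.** Write $d_t=d_t(J_{t-1},J_t)$. Let $\tau$ be the exit time of $I^*$, or $T+1$ if it never exits. Under $r'$, a policy that never exits earns $v$ minus its expected sum of gaps.

Consider the policy that follows $I^*$ before $\tau$, moves to $J_\tau$ at time $\tau$, and then follows $J$. By (8), its expected sum of gaps is at most $4\Delta+\mathbb E\sum_{t\ge\tau}d_t$. The path $J$ is within $\Delta$ of the best policy that never exits, so
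$$\mathbb E\sum_{t<\tau}d_t\le5\Delta .\tag{9}$$

**The sum of the $\hat a_t$ measures this loss.** Backward induction and $d_t\ge0$ give $W_t(J_{t-1})\le S_t\le V_t(J_{t-1})$. Thus $U_t=V_t(J_{t-1})-S_t$ lies in $[0,2\Delta]$, and
$$d_t-a_t=U_t-\mathbb E_tU_{t+1}.$$
For any stopping time $\nu\le T+1$, the expected sum of these terms over $t<\nu$ is $\mathbb E[U_1-U_\nu]$. Adding the estimation error,
$$\Big|\mathbb E\sum_{t<\nu}(d_t-\hat a_t)\Big|\le3\Delta .\tag{10}$$
By (9) and (10), $\mathbb E\sum_{t<\tau}\hat a_t\le8\Delta$. Markov's inequality then gives $\mathbb P(\sigma<\tau)\le1/8$. Taking $\nu=\sigma$ in (10) gives $\mathbb E\sum_{t<\sigma}d_t\le67\Delta$.

**The truncated problem.** Up to time $\sigma$, its optimal values are at most $V$, by backward induction. The policy $I^*$ loses nothing from truncation when $\tau\le\sigma$, because $W_t(i)\ge r_t(i,0)$. Otherwise it loses at most $2\Delta$. So the truncated optimum lies in $[v-\Delta/4,\,v]$.

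In this problem the reference earns at least
$$v-\mathbb E\sum_{t<\sigma}d_t-2\Delta\ge v-69\Delta .$$
By Proposition 5.2, the policy $I$ earns at least
$$v-\frac\Delta4-\frac{69\Delta}{500}-\frac\Delta{10}\ge v-\frac\Delta2 .$$

**Returning to the original rewards.** The returned planner receives the same rewards as $I$ until it uses the fallback, say at time $t$ in regime $i$. At that point, the conditional expected remaining reward of $I$ is at most $W_t(i)$. This holds by definition if $t=\sigma$, and by (7) otherwise. The fallback earns at least $W_t(i)$. Hence the returned planner earns at least $v-\Delta/2$ in the original problem. ∎
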